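\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Additive Duality and a Coding Theorem for the\\
Deformed Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coding theorem is proved for the information bottleneck (IB) method in
the nonadditive statistics of Tsallis. Compression and relevance are both
measured by the generalized Kullback-Leibler form of the mutual
information of order $q$, and are quoted on the logarithmic (R\'enyi)
scale. The alphabets are finite and the source is otherwise arbitrary.
For $1\le q\le2$ and $0<\varepsilon\le1$, every stochastic encoder with
compression $R$ and relevance $\Delta$ can be replaced by a
\textit{deterministic} encoder with relevance at least
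$\Delta-\varepsilon$, whose entropy of the \textit{dual order} $q^*=2-q$
is at most $R+\log(1+R-\Delta)+3\log(1/\varepsilon)+11$. The converse
holds without loss, and the coefficient of $\log(1+R-\Delta)$ is optimal
for every such $q$. Next, the \textit{additive duality} is shown to be
forced. The stochastic trade-off of order $q$ and the deterministic
trade-off with an entropy of order $\alpha$ agree to first order,
uniformly over sources, if and only if $\alpha=2-q$ and $1\le q\le2$.
Finally, a single-letter formula is obtained for the limiting trade-off of
a memoryless source when $1<q\le2$.
\end{abstract}

\section{Introduction}

Lossy data compression replaces a source $X$ by one of a small number of
labels. The information bottleneck (IB) method of Tishby, Pereira and
Bialek \cite{TPB} judges the label $T$ by what it retains about a
\textit{relevance variable} $Y$. It trades the compression information
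$I(X;T)$ against the relevant information $I(T;Y)$ over all stochastic
encoders $p(t|x)$, under the Markov condition
\begin{equation}\label{markov}
T\leftrightarrow X\leftrightarrow Y .
\end{equation}
A stochastic encoder is not a code, and $I(X;T)$ is not a code length. In
Boltzmann-Gibbs-Shannon (B-G-S) statistics, coding theorems close this
gap. Deterministic block codes attain the IB curve of a memoryless source
\cite{AC,GNT}. For an arbitrary source, any encoder can be simulated, with
shared randomness, by a code of mean length
$I(X;T)+\log(1+I(X;T))+O(1)$ \cite{LE}; see also \cite{HJMR}.

Venkatesan and Plastino \cite{VP} carried the IB method over to the
nonadditive statistics of Tsallis \cite{Ts}. Their generalized IB (gIB)
method is organized around the \textit{additive duality}
$q\mapsto q^*=2-q$, which they use as a change of parameter. They derive
self-consistent equations, and predict that the deformed
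relevance-compression curves enter the region forbidden in B-G-S
statistics. Like Furuichi \cite{Fu}, they point out that the generalized
mutual information (GMI) lacks the support of a coding theorem. It is thus
left open whether a gIB curve describes the performance of any code.

Later work has treated bottlenecks built on $f$-informations and Arimoto
informations \cite{HASC,AsC}, and the R\'enyi bottleneck of Gaussian
variables under linear encoders \cite{NS}. The deterministic IB of
\cite{SS} charges the Shannon entropy of $T$. In \cite{WAL} the charge is
a R\'enyi entropy, while relevance remains a Shannon information. Error
exponents for IB source coding are found in \cite{WJ}. To our knowledge,
the stochastic curve of an order $q\ne1$ has not been identified with a
limit on deterministic codes. The B-G-S argument does not extend to it:
for $1<q\le2$ an encoder of bounded GMI can be arbitrarily expensive to
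simulate (Section II).

This paper proves a coding theorem for the gIB method, with finite
alphabets and with the GMI in its Kullback-Leibler form. \textit{For
$1\le q\le2$, the gIB curve of order $q$ is, up to a logarithmic term, the
limit of deterministic compression when the labels are charged their
entropy of the dual order $q^*$} (Theorem 1). No independence or
stationarity is assumed, so sources with long-range correlations are
covered. The logarithmic term depends only on the difference between
compression and relevance. At $q=1$ it is $\log(1+I(X;T|Y))$, where
simulation gives $\log(1+I(X;T))$.

Theorem 2 shows that the coefficient of this term cannot be reduced.
Theorem 3 shows that no other order of the entropy, and no other $q>0$,
gives even first-order agreement uniformly over sources. The additive
duality is therefore singled out by coding. Theorem 4 evaluates the limit
for memoryless sources when $1<q\le2$, and leads to a precise version of
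the prediction about the forbidden region.

\section{Tsallis Informations and Entropies of Dual Order}

All alphabets are finite, letters of probability zero are discarded, and
logarithms are natural. Throughout,
\[
s=q-1,\qquad q^*=2-q=1-s .
\]
The deformed logarithm is $\ln_\alpha z=(z^{1-\alpha}-1)/(1-\alpha)$. It
turns products into the deformed sum $a\oplus_\alpha b=a+b+(1-\alpha)ab$.
For real $\alpha$, the R\'enyi and Tsallis entropies of order $\alpha$ are
\[
H_\alpha(T)=\frac1{1-\alpha}\log\sum_tp(t)^\alpha,\qquad
S_\alpha(T)=\ln_\alpha e^{H_\alpha(T)} .
\]
The former is nonincreasing in $\alpha$. For $q>0$, the GMI and its
logarithmic version are
\begin{equation}\label{gmi}
\begin{split}
I_q(X;T)&=-\sum_{x,t}p(x,t)\ln_q\frac{p(x)p(t)}{p(x,t)}
=\ln_{q^*}e^{J_q(X;T)},\\
J_q(X;T)&=\frac1s\log\sum_{x,t}p(x,t)^q\,[p(x)p(t)]^{1-q}.
\end{split}
\end{equation}
Order one is defined by continuity. Since $I_q$ is an increasing function
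of $J_q$, the two define the same relevance-compression curve up to a
relabeling of the axes. The quantity $J_q$ is a R\'enyi divergence, so it
is nonnegative and obeys the data processing inequality \cite{vEH}. For an
encoder satisfying (\ref{markov}) we write
\[
R=J_q(X;T),\qquad \Delta=J_q(T;Y),\qquad 0\le\Delta\le R .
\]

The form (\ref{gmi}) is the one in the Lagrangian (17) of \cite{VP}, where
its order is taken in $(0,1)$. All positive orders are examined here. The
expression $S_q(X)+S_q(T)-S_q(X,T)$, which is also called a GMI, is a
different quantity \cite{Fu} and is not used. For $q\neq1$ it does not
vanish on independent nonconstant variables, whereas (\ref{gmi}) vanishes
on them at every order.

A deterministic encoder $T=\varphi(X)$ is called a \textit{clustering}.
Substitution in (\ref{gmi}) gives
\begin{equation}\label{dual}
J_q(X;\varphi(X))=H_{q^*}(\varphi(X)),\qquad
I_q(X;\varphi(X))=S_{q^*}(\varphi(X)).
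\end{equation}
This is the converse half of the coding theorem: \textit{no clustering,
charged its entropy of order $q^*$, lies above the gIB curve.} The charge
is a code length. For $1<q<2$ and $\nu=s/(1-s)$, Campbell's theorem
\cite{Ca} states that the least value of
$\nu^{-1}\log\E\,2^{\nu\cdot\mathrm{length}}$ over binary prefix codes for
the label lies between $H_{q^*}$ and $H_{q^*}+\log2$. The endpoints $q=1$
and $q=2$ correspond to mean length and to fixed length. The relevance
$J_q(T;Y)$ is a generalized cutoff rate \cite{Cs} for testing the joint
law of $(T,Y)$ against independence.

For $1<q\le2$ it is convenient to work with one label at a time. Given a
function $h\ge0$ on the source alphabet, let
\[
|h|=\sum_xp(x)h(x),\qquad (Kh)(y)=\sum_xp(x|y)h(x),
\]
\[
c(h)=|h|^{1-s},\qquad r(h)=|h|^{-s}\sum_yp(y)\,(Kh)(y)^q,\qquad
c(0)=r(0)=0 .
\]
The functional $c$ is concave and subadditive. The functional $r$ is
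homogeneous of degree one, and it is convex, being the perspective of a
convex function. Jensen's inequality gives $r(h)\ge|h|$. For a set $A$ we
have $K\one_A\le1$, so that $r(\one_A)\le c(\one_A)\le1$. An encoder is a
family $h_t(x)=p(t|x)$ with $\sum_th_t=1$. Its \textit{cost} and
\textit{value} are
\[
\mathcal C=\sum_tc(h_t)=e^{sH_{q^*}(T)},\qquad
\mathcal V=\sum_tr(h_t)=e^{sJ_q(T;Y)} .
\]
Every clustering has $1\le\mathcal V\le\mathcal C$. We shall also use the
tangent bound
\begin{equation}\label{tangent}
z^{1-s}\le z+s\qquad(0\le z\le1).
\end{equation}

Exact simulation of the encoder is too expensive when $1<q\le2$. Let $X$
be uniform on $N$ letters. Let $T=X$ with probability $\delta=N^{-s/q}$,
and let $T$ be an independent uniform letter otherwise. Then
$e^{sR}\le2^q+1$. Yet a random clustering $\Phi$ with
$\Pr[\Phi(x)=t]=p(t|x)$ has
\[
\E\,\mathcal C(\Phi)\ge\sum_t\Pr[\Phi(t)=t]\,N^{s-1}\ge N^{s^2/q}
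\longrightarrow\infty .
\]
This agrees with \cite{HAL}, where exact sampling under an entropy of
order $\alpha$ is found to be governed by the divergence of order
$1/\alpha$ rather than $2-\alpha$. The encoder must therefore be modified
before it is simulated.

\section{The Nonadditive Coding Theorem}

The construction has three steps. Lemmas 1--3 assume $1<q\le2$.

\subsection{Slicing the encoder}

Each label is split according to the size of the information density.
Slicing of this kind is familiar from comparisons between functions and
sets, as in the converse to the expander mixing lemma \cite{BL}. The
difficulty here is that a slice of conditional probability $\pi$ has its
contribution to $e^{sR}$ multiplied by $\pi^{-s}$. We cap this factor by
erasing rare slices at random, and show that almost no relevance is lost.

\medskip
\textbf{Lemma 1:} Let an encoder have compression $R$ and relevance
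$\Delta$. Let $0<\varepsilon\le1$ and $L=96(1+R-\Delta)/\varepsilon^2$.
There is an encoder $h_0,h_1,\dots,h_m$ such that
\begin{equation}\label{slice}
\sum_{u\ge1}|h_u|^{1-s}(\max_x h_u(x))^s\le(eL)^se^{sR},\qquad
\sum_{u\ge1}r(h_u)\ge e^{s(\Delta-\varepsilon/2)} .
\end{equation}

\textbf{Proof:} On pairs of positive probability define
\[
i(x,t)=\log\frac{p(t|x)}{p(t)},\qquad j(y,t)=\log\frac{p(t|y)}{p(t)},
\]
so that $\E e^{si}=e^{sR}$ and $\E e^{sj}=e^{s\Delta}$. Call
$\ell=\lfloor i(X,T)\rfloor$ the \textit{level}, and put
\[
\pi=p(\ell|t),\qquad \rho=p(\ell|t,y),\qquad w=\min\{1/\pi,L\}.
\]
The labels $u\ge1$ are the pairs $(t,\ell)$ of positive probability, with
\[
h_{t,\ell}(x)=(\pi w)^s\,p(t|x)\,\one\{\lfloor i(x,t)\rfloor=\ell\}.
\]
Since $\pi w\le1$, these functions sum to at most one. The remainder is
$h_0$.

We have $|h_{t,\ell}|=(\pi w)^sp(t)\pi$ and
$\max h_{t,\ell}\le(\pi w)^sp(t)e^{\ell+1}$. The first sum in
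(\ref{slice}) is therefore at most
\[
\sum_{t,\ell}p(t)\,\pi\,w^se^{s(\ell+1)}\le(eL)^s\,\E e^{si},
\]
as required.

For the second sum, let $\tilde\E$ denote expectation under the tilted law
\begin{equation}\label{tilt}
Q(t,x,y)=p(t,x,y)\,e^{s[j(y,t)-\Delta]} .
\end{equation}
The tilt does not change the conditional law of $X$ given $(T,Y)$. Since
$p(t,\ell|y)=p(t)e^j\rho$, the definition of $r$ and Jensen's inequality
give
\begin{equation}\label{value}
\sum_{u\ge1}r(h_u)=\E\big[e^{sj}(w\rho)^s\big]
=e^{s\Delta}\,\tilde\E(w\rho)^s
\ge\exp\Big(s\Delta-s\,\tilde\E\log\frac1{w\rho}\Big).
\end{equation}

The main point is that $(T,Y)$ locates the level to within about
$1+R-\Delta$. Indeed,
\[
\tilde\E(i-j)\le\frac1s\log\tilde\E e^{s(i-j)}=R-\Delta .
\]
The Markov condition gives $p(x|t,y)=p(x|y)e^{i-j}$, and hence
$\tilde\E e^{j-i}\le1$. As $\max\{z,0\}\le e^{z-1}$ and $|\ell-i|\le1$, it
follows that
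\begin{equation}\label{window}
\tilde\E|\ell-j|\le R-\Delta+2/e+1\le2(1+R-\Delta).
\end{equation}
Let $\gamma=\varepsilon/[8(1+R-\Delta)]$, so that
$\gamma L=12/\varepsilon$. Then
\[
\begin{split}
\tilde\E\log\frac1{w\rho}
&\overset{(a)}{\le}
\tilde\E\log\frac{\pi+L^{-1}e^{-\gamma|\ell-j|}}{\rho}
+\gamma\,\tilde\E|\ell-j|\\
&\overset{(b)}{\le}\log\Big(1+\frac3{\gamma L}\Big)+\frac\varepsilon4
\le\frac\varepsilon2 .
\end{split}
\]
Here, $(a)$ uses $1/w\le\pi+1/L$. Step $(b)$ uses (\ref{window}), Jensen's
inequality for the level given $(T,Y)$, and the bounds
$\sum_\ell p(\ell|t)=1$ and
$\sum_{\ell\in\mathbb Z}e^{-\gamma|\ell-j|}\le1+2/\gamma\le3/\gamma$.
Substitution in (\ref{value}) completes the proof. \eop

\subsection{A random clustering}

The sliced encoder is now simulated by rejection sampling with shared
randomness, as in \cite{KT,LE}. The sampling is stopped at a finite time,
which keeps the cost bounded as $q$ approaches $2$.

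\medskip
\textbf{Lemma 2:} Let $h_0,\dots,h_m$ be an encoder, let
$0<\varepsilon\le1$, and put $\theta=e^{-s\varepsilon/2}$. There are a
random clustering $\Phi$ and a number $\omega\in[0,1]$ such that
\begin{equation}\label{poisson}
\begin{split}
\E\,\mathcal V(\Phi)&\ge\theta\sum_{u\ge1}r(h_u)+\omega,\\
\E\,\mathcal C(\Phi)&\le\theta\Big(\frac4\varepsilon\Big)^s
\sum_{u\ge1}|h_u|^{1-s}(\max h_u)^s+\omega+s .
\end{split}
\end{equation}

\textbf{Proof:} Define $\tau$ by $1-e^{-\tau}=\theta$. Draw a Poisson
process of unit intensity on $\{0,\dots,m\}\times[0,1]\times[0,\tau]$. A
point $(u,v,\xi)$ arrives at time $\xi$ and claims every letter $x$ with
$h_u(x)>v$ that is still unclaimed. These letters receive the label $u$.
Letters that are never claimed receive the label $0$.

Each letter is claimed at total rate $\sum_uh_u(x)=1$. Hence
$\Pr[\Phi(x)=u]=\theta h_u(x)$ for $u\ge1$. By the convexity and
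homogeneity of $r$, cluster $u$ contributes at least $\theta r(h_u)$ to
$\E\mathcal V$. Let $\omega$ be the mean probability of cluster $0$. That
cluster contributes at least $\omega$ to $\E\mathcal V$ and, by
(\ref{tangent}), at most $\omega+s$ to $\E\mathcal C$.

For $u\ge1$, the cost of cluster $u$ is at most the total cost of the sets
claimed by the points with label $u$. By the Mecke formula \cite{LP}, the
mean of this total is obtained by inserting a point $(u,v,\xi)$ into the
process and integrating over $v$ and $\xi$. The inserted point claims a
set of mean probability $e^{-\xi}\Pr[h_u(X)>v]$, and it claims nothing if
$v\ge\max h_u$. Two applications of Jensen's inequality bound the mean
cost by
\[
\int_0^\tau e^{-(1-s)\xi}d\xi\int_0^{\max h_u}\Pr[h_u(X)>v]^{1-s}dv
\le\theta\kappa\,|h_u|^{1-s}(\max h_u)^s .
\]
Here $\kappa=\E e^{s\xi}$, with $\xi$ a standard exponential variable
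conditioned on $\xi\le\tau$.

It remains to check that $\kappa\le(4/\varepsilon)^s$. If $s\le1/2$, then
$\kappa\le1/(1-s)\le4^s$. If $s\ge1/2$, then
$\tau\le\log(5/\varepsilon)$, and
$\kappa^{1/s}\le\E e^\xi=\tau/(1-e^{-\tau})\le1+\tau\le4/\varepsilon$. \eop

\subsection{Removal of the randomness}

Convexity is known to favor hard clusters in unconstrained problems
\cite{GA}. Two quantities must be controlled here, and we use the
following \textit{edge principle}. Let $f$ be convex and $g$ concave on a
polytope, and suppose that $g$ has an affine majorant $\hat g$ that agrees
with it at $z_0$. Then some point $z$ on a face of dimension at most one
has $f(z)\ge f(z_0)$ and $g(z)\le g(z_0)$. To see this, intersect the
polytope with $\{\hat g=\hat g(z_0)\}$, and take a vertex of the
intersection at which $f$ is largest.

\medskip
\textbf{Lemma 3:} Let a random clustering have mean cost $\bar C$ and mean
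value $\bar V$, and let $1\le V_0\le\bar V$. There is a clustering
$\varphi$ with
\[
\mathcal V(\varphi)\ge V_0,\qquad
\mathcal C(\varphi)\le(4e)^s\,V_0\,\bar C/\bar V .
\]

\textbf{Proof:} The constant clustering has cost and value one, and
$\bar C\ge\bar V$. Mixing with it gives a random clustering of mean value
$V_0$ and mean cost at most $C_0=V_0\bar C/\bar V$. Minimizing the mean
cost at mean value $V_0$ is a linear program with two equality
constraints. We may therefore assume that only two clusterings
$\varphi_1,\varphi_2$ occur, with probabilities $1-\lambda$ and
$\lambda\le1/2$.

Let $A$ range over the clusters of $\varphi_1$, and $B$ over those of
$\varphi_2$. For a point $z=(z_B)$ of the unit cube, consider the encoder
with the two families of labels
\[
h_B=z_B\one_B,\qquad h_A=\sum_B(1-z_B)\one_{A\cap B}.
\]
Its value is convex in $z$, and equals $V_0$ when every $z_B=\lambda$. The
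function
\[
g(z)=\sum_Bz_B\,c(\one_B)+\sum_Ac(h_A)
\]
is concave. At the same point it is differentiable, and equals
\[
\lambda\,\mathcal C(\varphi_2)+(1-\lambda)^{1-s}\mathcal C(\varphi_1)
\le2^sC_0 .
\]
The edge principle yields a point $z$ with at most one fractional
coordinate, with value at least $V_0$, and with $g(z)\le2^sC_0$. By
(\ref{tangent}), the cost of this encoder exceeds $g(z)$ by at most $s$.
Since $C_0\ge1$, the cost is at most $(2e)^sC_0$.

Now discard the labels of probability zero, and apply the edge principle
to $\mathcal V$ and $\mathcal C$ on the polytope of all encoders with the
remaining labels. This polytope is a product of simplices. The resulting
encoder $(h_t)$ is thus deterministic except possibly at one letter $x_0$.
Let $\varphi$ agree with it away from $x_0$, and place $x_0$ in a cluster
of its own. The output of $(h_t)$ can be generated from $\varphi(X)$, so
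$\mathcal V(\varphi)\ge V_0$ by data processing. Finally,
\[
\mathcal C(\varphi)\le
\sum_t\big[c(h_t\one_{\{x\ne x_0\}})+c(h_t\one_{\{x_0\}})\big]
\le2^s\sum_tc(h_t)\le(4e)^sC_0 .
\]
\eop

\subsection{The coding theorem}

\textbf{Theorem 1:} Let $1\le q\le2$ and $0<\varepsilon\le1$. For every
pair $(X,Y)$ on finite alphabets, and every encoder with $J_q(X;T)=R$ and
$J_q(T;Y)=\Delta$, there is a clustering $\varphi$ such that
\begin{equation}\label{main}
\begin{split}
J_q(\varphi(X);Y)&\ge\Delta-\varepsilon,\\
H_{q^*}(\varphi(X))&\le R+\log(1+R-\Delta)+3\log(1/\varepsilon)+11 .
\end{split}
\end{equation}
In deformed notation, the second inequality reads
\[
S_{q^*}(\varphi(X))\le I_q(X;T)\oplus_{q^*}
\ln_{q^*}\frac{e^{11}(1+R-\Delta)}{\varepsilon^3}.
\]

\textbf{Proof:} Let $q>1$. If $\Delta\le\varepsilon$, the constant
clustering suffices. Otherwise put
\[
V_0=e^{s(\Delta-\varepsilon)}>1,\qquad
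\Lambda=(4eL/\varepsilon)^s\,e^{s(R-\Delta+\varepsilon/2)}\ge1 .
\]
Apply Lemma 2 to the encoder of Lemma 1. By (\ref{slice}) and
(\ref{poisson}), the mean value and the mean cost satisfy
\[
\bar V\ge V_0+\omega,\qquad
\bar C\le\Lambda V_0+\omega+s\le e^s\Lambda\bar V .
\]
Lemma 3 gives a clustering with value at least $V_0$ and cost at most
\[
(4e^2)^s\Lambda V_0\le(16e^3L/\varepsilon)^se^{sR}.
\]
This is (\ref{main}), because $\log(16\cdot96\,e^3)<11$.

For $q=1$, fix the source and the encoder and let $q\downarrow1$. There
are finitely many partitions of the source alphabet, so one of them
satisfies (\ref{main}) along a sequence of orders tending to one. All the
terms are continuous in $q$. \eop

\section{Optimality of the Coding Theorem}

\subsection{The logarithmic term}

\textbf{Theorem 2:} For each $q\in[1,2]$ there is a sequence of sources
and encoders, with $R-\Delta\to\infty$, along which every clustering with
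$J_q(\varphi(X);Y)\ge\Delta-1$ satisfies
\[
H_{q^*}(\varphi(X))\ge R+(1-o(1))\log(R-\Delta).
\]

\textbf{Proof for $1<q\le2$:} Let $q'=q/s$ be the conjugate exponent of
$q$. For an integer $m$, put
\[
W=\sum_{k\le m}k^{-1/q'},\qquad W'=\sum_{k\le m}k^{-1/q},\qquad
\sigma=\sum_{k\le m}k^{-1}.
\]
Let $X=(V_1,\dots,V_m)$ have independent coordinates, each uniform on $N$
letters. Given $X$, let $Y$ be the coordinate $V_k$ with probability
$w_k=k^{-1/q'}/W$. Independently, let $T$ be the coordinate $V_k$ with
probability $k^{-1/q}/W'$. The two indices coincide with probability
$\sigma/(WW')$. As $N\to\infty$ with $m$ fixed,
\[
e^{sR}\sim N^s\frac{\sigma}{(W')^{q}},\qquad
e^{s\Delta}\sim N^s\Big(\frac{\sigma}{WW'}\Big)^q,
\]
and therefore
\begin{equation}\label{gap}
R-\Delta\longrightarrow q'\log W-\log\sigma .
\end{equation}

We claim that there is $\delta>0$, independent of $N$, such that
\begin{equation}\label{small}
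p(A)\le\delta\quad\Longrightarrow\quad
\|K\one_A\|_q\le4\,p(A)^{1/q}/W .
\end{equation}
Norms are taken with respect to the law of $Y$. By duality it suffices to
bound $\E[\one_A(X)\sum_kw_kg(V_k)]$ for $g\ge0$ with $\|g\|_{q'}=1$. Put
$b=m^{1/q'}W$. Pointwise, $\sum_kw_kg(V_k)\le b+G_1+G_2$, where
\[
G_1=\max_kw_kg(V_k),\qquad
G_2=\sum_kw_kg(V_k)\,\one\{g(V_l)>b\text{ for some }l\ne k\}.
\]
A union bound gives
\[
\Pr[G_1>z]\le\E\,\#\{k\ge1:k<(g(V_1)/(zW))^{q'}\}\le(zW)^{-q'} .
\]
Consequently,
\[
\E[\one_AG_1]\le\int_0^\infty\min\{p(A),(zW)^{-q'}\}\,dz
=q\,p(A)^{1/q}/W .
\]
Independence and Markov's inequality give
$\|G_2\|_{q'}\le(mb^{-q'})^{1/q'}=1/W$. Hence
$\E[\one_AG_2]\le p(A)^{1/q}/W$ by H\"older's inequality. Lastly,
$b\,p(A)\le p(A)^{1/q}/W$ if $p(A)\le\delta=(bW)^{-q'}$. As $q+2\le4$,
this proves (\ref{small}).

By (\ref{small}), a cluster of probability at most $\delta$ has
$r(\one_A)\le(4/W)^qc(\one_A)$. There are at most $1/\delta$ other
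clusters, each with $r(\one_A)\le1$. Every clustering thus satisfies
\[
\mathcal V(\varphi)\le(4/W)^q\,\mathcal C(\varphi)+1/\delta .
\]
Choose $N$ so large that $e^{s(\Delta-1)}\ge2/\delta$ and that
(\ref{gap}) holds to within one. If $J_q(\varphi(X);Y)\ge\Delta-1$, then
\[
H_{q^*}(\varphi(X))\ge\Delta+q'\log W-O(1)=R+\log\sigma-O(1),
\]
with constants depending only on $q$. As $m\to\infty$, both $\sigma$ and
$R-\Delta$ are of order $\log m$, and the assertion follows.

\medskip
\textbf{Proof for $q=1$:} Let $m$ be large, $d=m^2$, and
$h=\frac12(m+1)\log d$. Since free groups are residually finite, there is
a finite group $G$ with $d$ generators whose Cayley graph is $2d$-regular
and has girth exceeding $2d^me^{h^2}$. Let $w$ and $w'$ be independent
random words, each with a length uniform on $\{1,\dots,m\}$ and with
independent uniform generators as letters. No inverses occur in them. Let
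$X$ be uniform on $G$, and put $Y=Xw$ and $T=X(w')^{-1}$.

Then $H(w)=h+\log m$, while $H(w'w)$ lies between $2h+\log m$ and
$2h+\log2m$. Also $R=\log|G|-H(w)$ and $\Delta=\log|G|-H(w'w)$. Hence
$h\le R-\Delta\le h+\log2$. For any clustering,
\begin{equation}\label{redund}
H(\varphi(X))-I(\varphi(X);Y)=H(\varphi(X)|Y)
=h+\log m-H(X|Y,\varphi(X)).
\end{equation}
Suppose that $I(\varphi(X);Y)\ge\Delta-1$. Then $H(X|\varphi(X))=O(h)$, so
the clusters with more than $e^{h^2}$ elements have total probability
$O(1/h)$.

Let $A$ be any other cluster. The forward paths of length at most $m$ that
start in $A$ have at most $2d^me^{h^2}$ edges in all, so they form a
forest. Let $F$ consist of $A$ and the paths of this forest that join two
points of $A$. All the leaves of $F$ lie in $A$, so the degrees in $F$ of
the points of $A$ sum to at most $2|A|$. Given $X\in A$, the first edge of
the path from $X$ to $Y$ therefore belongs to $F$ with probability at most
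$2/d$. When it does not, $X$ is the point of $F$ nearest to $Y$ in the
forest.

Thus $X$ can be guessed from $(Y,\varphi(X))$ with error probability
$2/d+O(1/h)$. Given $Y$, there are at most $2d^m=e^{O(h)}$ candidates for
$X$. Fano's inequality yields $H(X|Y,\varphi(X))=O(1)$. Now
(\ref{redund}) gives $H(\varphi(X))\ge R+\log m-O(1)$, and
$\log m=(1-o(1))\log h$. \eop

\subsection{The dual order and the range of $q$}

For $q>0$, real $\alpha$ and a budget $R\ge0$, define the curves
\[
\begin{split}
\Delta^{\rm soft}_q(R)&=\sup\{J_q(T;Y):J_q(X;T)\le R\},\\
\Delta^{\rm hard}_{q,\alpha}(R)&=
\max\{J_q(\varphi(X);Y):H_\alpha(\varphi(X))\le R\}.
\end{split}
\]
Call the pair $(q,\alpha)$ \textit{matched} if there is a nonnegative
function $\eta(R)=o(R)$, as $R\to\infty$, with the following property. For
every source on finite alphabets and every $R$, each curve at $R$ exceeds
the other curve at $R+\eta(R)$ by at most $\eta(R)$.

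\medskip
\textbf{Theorem 3:} The pair $(q,\alpha)$ is matched if and only if
$\alpha=2-q$ and $1\le q\le2$.

\textbf{Proof:} Sufficiency follows from (\ref{dual}) and Theorem 1, with
$\eta(R)=\log(1+R)+11$.

For necessity, write $\beta=2-q$. When $Y=X$, the relevance of a
clustering is $H_\beta(\varphi(X))$, and
$\Delta^{\rm soft}_q(R)=\min\{R,H_\beta(X)\}$. The latter value is
attained by revealing $X$ with a suitable probability and sending an
erasure otherwise. A \textit{two-level law} has one atom of probability
$1-z$ and $N$ atoms of probability $z/N$. Four cases cover all the
remaining pairs.

\textit{Case 1: $\alpha>\beta$.} There are $c<1$ and two-level laws with
$H_\beta(X)\to\infty$ and $H_\alpha(X)\le cH_\beta(X)$. If $\beta<1$, take
$z=N^{-b}$ with a small $b>0$. Then $H_\gamma(X)/\log N$ tends to
$\max\{0,1-b\gamma/(1-\gamma)\}$ for $\gamma<1$, and to zero for
$\gamma\ge1$. If $\beta\ge1$, take $1-z=\frac12N^{-(\beta-1)/\beta}$. Then
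\[
H_\alpha(X)\le\frac{\alpha(\beta-1)}{(\alpha-1)\beta}\log N+O(1),
\]
whereas $H_\beta(X)/\log N$ tends to $1$ for $\beta>1$ and to $1/2$ for
$\beta=1$. Take $c>0$, $Y=X$ and $R=cH_\beta(X)$. The hard curve equals
$R/c$ at $R$, and the soft curve never exceeds its argument. The pair is
not matched.

\textit{Case 2: $\alpha\le\beta$ and $q>2$.} Let $Y=X$ be a bit whose
probability of being one tends to zero. Then $H_\beta(X)\to\infty$,
because $\beta<0$. At $R=H_\beta(X)/2$ the soft curve equals $R$. The hard
curve vanishes at all budgets below $H_\alpha(X)\ge2R$.

\textit{Case 3: $\alpha\le\beta$ and $q<1$.} Here $s<0$. Let $X$ be
uniform on $n^2$ letters, and let $Y$ be a uniformly chosen set of $n$
letters containing $X$. Then $J_q(X;Y)=\log n$. The encoder that erases
with probability $n^s$, and otherwise reveals $X$, has compression at most
$\log n$ and relevance at least $\log n-O(1)$.

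For a cluster $A$ of probability $\mu$, the variable $Z=|A\cap Y|/n$ has
$\E Z=\mu$ and $\E Z^2\le\mu(\mu+1/n)$. H\"older's inequality gives
$\E Z^q\ge\mu(\mu+1/n)^s$. Multiplying by $\mu^{-s}$ and summing over the
clusters, we obtain
\[
J_q(\varphi(X);Y)\le H_\beta(\varphi(X))+\log(\mu_{\max}+1/n),
\]
where $\mu_{\max}\le\exp[sH_\beta(\varphi(X))/\beta]$ is the largest
cluster probability. Suppose that the relevance is at least
$(1-o(1))\log n$. By data processing the same is true of
$H_\beta(\varphi(X))$, so $\mu_{\max}\le n^{-c}$ for a constant
$c\in(0,1)$. Hence
$H_\alpha(\varphi(X))\ge H_\beta(\varphi(X))\ge(1+c-o(1))\log n$.

\textit{Case 4: $\alpha<\beta$ and $1\le q\le2$.} Let $Y=X$ have a
two-level law, with $z=e^{-R}$ if $\beta<1$ and $z=1/2$ if $\beta=1$. Take
$N$ so large that $H_\beta(X)\ge R$. The soft curve then equals $R$ at
$R$. The clusters that avoid the large atom have probabilities $\mu_k$
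with sum $z'\le z$. For $\beta<1$, the power mean inequality gives
\[
\Big(\frac1{z'}\sum_k\mu_k^\alpha\Big)^{1/(1-\alpha)}\ge
\Big(\frac1{z'}\sum_k\mu_k^\beta\Big)^{1/(1-\beta)} .
\]
The omitted cluster adds at most one to $\sum_k\mu_k^\beta$. Thus
$H_\beta(\varphi(X))\ge R-o(R)$ implies
\[
H_\alpha(\varphi(X))\ge
R+\Big(\frac1{1-\beta}-\frac1{1-\alpha}\Big)R-o(R).
\]
For $\beta=1$, the limiting form of the power mean inequality gives
$H_1(\varphi(X))\le\frac12H_\alpha(\varphi(X))+O(1)$. In neither case is
the pair matched. \eop

\section{The Relevance-Compression Curve of a Memoryless Source}

\subsection{A single-letter formula}

Let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$. In contrast
with B-G-S statistics, long blocks can do better than the gIB curve of one
letter. For example, take $q=2$ and two uniform bits with correlation
$\rho\in(0,1)$. Every encoder has $I_2(T;Y)=\rho^2I_2(X;T)$. The
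one-letter curve is therefore $\log[1+\rho^2(e^R-1)]$ on $[0,\log2]$,
which is strictly convex. Blocks attain its chord by sending a fraction of
the letters.

For $1<q\le2$ put $q'=q/s$. For a law $Q$ of $(U,X,Y)$ with
$Q_{XY}\ll p_{XY}$, define
\[
a(Q)=D(Q_{X|U}\|p_X),\qquad b(Q)=D(Q_{Y|U}\|p_Y),\qquad
d(Q)=D(Q_{Y|UX}\|p_{Y|X}).
\]
Here $D$ is the ordinary Kullback-Leibler divergence, and conditional
divergences are averaged under $Q$. Let
\begin{equation}\label{F}
F_q(R)=\max_Q\Big\{b(Q)-q'd(Q)
-\max\big\{D(Q_X\|p_X)/s,\ a(Q)-R\big\}\Big\}.
\end{equation}
By the support lemma \cite{CK}, applied to $Q_X$, $a$ and $b-q'd$, the
variable $U$ needs at most one more letter than $X$. The maximum is
therefore attained.

The converse below changes the measure and then single-letterizes, in the
manner of \cite{TW}. Related exponents for the $q$-stability of a single
set are given in \cite{Yu}.

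\medskip
\textbf{Theorem 4:} Let $1<q\le2$ and $R>0$, and fix a source on finite
alphabets. For every $n$, every encoder with $J_q(X^n;T)\le nR$ satisfies
$J_q(T;Y^n)\le nF_q(R)$. Conversely, for all large $n$ there is a
clustering $\varphi_n$ with
\[
H_{q^*}(\varphi_n(X^n))\le nR,\qquad
J_q(\varphi_n(X^n);Y^n)\ge nF_q(R)-O(\log n).
\]

\textbf{Proof:} For the upper bound, let $\Delta=J_q(T;Y^n)$, and let $Q$
be the tilted law (\ref{tilt}) of $(T,X^n,Y^n)$. Write $a_n,b_n,d_n$ for
its three divergences, with $T$ in the role of $U$, and set
\[
\Gamma=q'D(Q_{TX^n}\|p_{TX^n})-D(Q_T\|p_T).
\]
The tilt satisfies
$D(Q\|p)=D(Q_{TY^n}\|p_{TY^n})=s\,\tilde\E j-s\Delta$. By the chain rule,
\[
\tilde\E j=b_n-D(Q\|p)+D(Q_T\|p_T),\qquad
D(Q\|p)=D(Q_{TX^n}\|p_{TX^n})+d_n .
\]
Hence $\Delta=b_n-q'd_n-\Gamma$. Data processing gives
$\Gamma\ge D(Q_{X^n}\|p_{X^n})/s$. The Gibbs variational inequality gives
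\[
nR\ge J_q(X^n;T)\ge\tilde\E i-D(Q_{TX^n}\|p_{TX^n})/s=a_n-\Gamma .
\]
Thus
\begin{equation}\label{multi}
\Delta\le b_n-q'd_n-\max\{D(Q_{X^n}\|p_{X^n})/s,\ a_n-nR\}.
\end{equation}

Let $k$ be an independent uniform index in $\{1,\dots,n\}$, and put
$U=(k,T,X^{k-1},Y^{k-1})$. Let $\bar Q$ be the law of $(U,X_k,Y_k)$ under
$Q$. The chain rule and the convexity of $D$ give
\[
nb(\bar Q)\ge b_n,\qquad nD(\bar Q_X\|p_X)\le D(Q_{X^n}\|p_{X^n}),\qquad
\zeta:=na(\bar Q)-a_n\ge0 .
\]
The chain rule for the pairs $(X_k,Y_k)$ gives
$na(\bar Q)+nd(\bar Q)=a_n+d_n$, so $nd(\bar Q)=d_n-\zeta$. It follows
that $n$ times the objective in (\ref{F}) at $\bar Q$ exceeds the right
side of (\ref{multi}) by at least $(q'-1)\zeta\ge0$. This proves the upper
bound.

For achievability we use the standard estimates for types \cite{CK}.
Approximate a maximizer of (\ref{F}), within its support, by an $n$-type
$Q$. The objective changes by $O(n^{-1}\log n)$. Put
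\[
g=\max\{D(Q_X\|p_X)/s,\ a(Q)-R\},\qquad z=n^{-c}e^{-sng},
\]
where $c$ is a large constant. The type class of $Q_X$ has probability at
least $z$. On this class the encoder is activated with a fixed
probability, chosen so that it is active with overall probability $z$.
When active, it outputs a sequence $u^n$ drawn uniformly from those having
joint type $Q_{UX}$ with $X^n$. Otherwise it outputs an erasure.

Given $T=u^n$, the source is conditioned on a set of probability
$e^{-na(Q)-O(\log n)}$. If $h$ is the conditional probability of the
erasure, then the erasure contributes
$|h|^{-s}\,\E h^q\le|h|^{1-s}\le1$ to $e^{sJ_q(X^n;T)}$. Therefore
\[
e^{sJ_q(X^n;T)}\le1+z\,e^{sna(Q)+O(\log n)},
\]
and $J_q(X^n;T)\le nR-2\log n$ for large $c$ and $n$.

Consider the set of $y^n$ having joint type $Q_{UY}$ with $u^n$. Its
unconditional probability is at most $e^{-nb(Q)}$. Its probability given
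$T=u^n$ is at least $e^{-nd(Q)-O(\log n)}$. By H\"older's inequality on
this set,
\[
e^{sJ_q(T;Y^n)}\ge z\,e^{snb(Q)-qnd(Q)-O(\log n)}
\ge e^{snF_q(R)-O(\log n)} .
\]
Theorem 1 with $\varepsilon=1$ converts this encoder into a clustering.
The entropy of the clustering is at most
$nR-2\log n+\log(1+nR)+11\le nR$ for large $n$. \eop

\subsection{The forbidden region}

Let $F_1(R)=\max\{I(U;Y):I(U;X)\le R\}$ be the B-G-S curve, where
$U\leftrightarrow X\leftrightarrow Y$.

\medskip
\textbf{Corollary 1:} For $1<q\le2$ and $R>0$, we have
$F_q(R)\ge F_1(R)$. The inequality is strict if $X$ and $Y$ are dependent
and $p(y|x)>0$ for all $x$ and $y$.

\textbf{Proof:} Insert the law of an optimal B-G-S triple $(U,X,Y)$ in
(\ref{F}). The objective equals $I(U;Y)=F_1(R)$. Under the additional
assumptions $F_1(R)>0$, so $j(y,u)=\log[p(y|u)/p(y)]$ is nonconstant in
$y$ for some $u$. Keep the law of $(U,X)$, and take
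$Q(y|u,x)\propto p(y|x)e^{\lambda j(y,u)}$. Then $d(Q)=O(\lambda^2)$,
whereas
\[
b(Q)\ge\E_Qj=F_1(R)+\lambda\,\E\,\mathrm{Var}(j|U,X)+O(\lambda^2).
\]
The mean variance is positive, so a small $\lambda>0$ gives the strict
inequality. \eop

For $0<q<1$, the curve of a long block degenerates. The encoder that
erases with probability $e^{snR}$, and otherwise reveals the whole block,
has compression at most $nR$ and
\[
e^{sJ_q(T;Y^n)}\le e^{snR}+e^{snJ_q(X;Y)} .
\]
The limiting curve per letter is thus the data processing bound
$\min\{R,J_q(X;Y)\}$. It is attained by an encoder which, with probability
tending to one, does not compress at all.

\section{Conclusions and Discussions}

For finite alphabets and $1\le q\le2$, the gIB curve of order $q$
describes deterministic codes whose length is measured by the entropy of
order $2-q$. At a fixed loss of relevance, the worst-case overhead is
$(1+o(1))\log(R-\Delta)$. No other pair of orders gives first-order
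agreement uniformly over sources. This gives the additive duality of
\cite{VP} an operational meaning, and it also fixes its orientation: the
order at least one belongs to the GMI, and the dual order in $[0,1]$
belongs to the entropy of the code.

On the logarithmic scale, the prediction in \cite{VP} about the forbidden
region has two different answers for memoryless sources. Below order one,
the limiting curve is as high as data processing allows, but it reflects
no compression. For $1<q\le2$, under the assumptions of Corollary 1,
deterministic codes do enter that region. Their relevance is measured at
order $q$, so the B-G-S converse is not contradicted.

The constant in Theorem 1 and its dependence on $\varepsilon$ have not
been optimized. The results concern source coding with a relevance
variable, and do not address channel coding or continuous alphabets.

\begin{thebibliography}{99}
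\bibitem{TPB} N. Tishby, F. C. Pereira and W. Bialek, ``The information
bottleneck method,'' \textit{Proc. 37th Allerton Conf.}, pp. 368--377,
1999.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with
communication constraints,'' \textit{IEEE Trans. Inf. Theory}, vol. 32,
pp. 533--542, 1986.
\bibitem{GNT} R. Gilad-Bachrach, A. Navot and N. Tishby, ``An information
theoretic tradeoff between complexity and accuracy,'' \textit{Proc.
COLT}, 2003.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation
lemma and applications to coding theorems,'' \textit{IEEE Trans. Inf.
Theory}, vol. 64, 2018.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan,
``The communication complexity of correlation,'' \textit{IEEE Trans. Inf.
Theory}, vol. 56, 2010.
\bibitem{VP} R. C. Venkatesan and A. Plastino, ``Deformed statistics
formulation of the information bottleneck method,'' arXiv:0811.3174, 2008.
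\bibitem{Ts} C. Tsallis, ``Possible generalization of Boltzmann-Gibbs
statistics,'' \textit{J. Stat. Phys.}, vol. 52, pp. 479--487, 1988.
\bibitem{Fu} S. Furuichi, ``Information theoretical properties of Tsallis
entropies,'' \textit{J. Math. Phys.}, vol. 47, 023302, 2006.
\bibitem{HASC} H. Hsu, S. Asoodeh, S. Salamatian and F. P. Calmon,
``Generalizing bottleneck problems,'' \textit{Proc. IEEE ISIT}, 2018.
\bibitem{AsC} S. Asoodeh and F. P. Calmon, ``Bottleneck problems:
information and estimation-theoretic view,'' arXiv:2011.06208, 2020.
\bibitem{NS} V. Ngampruetikorn and D. J. Schwab, ``Generalized
information bottleneck for Gaussian variables,'' arXiv:2303.17762, 2023.
\bibitem{SS} D. J. Strouse and D. J. Schwab, ``The deterministic
information bottleneck,'' arXiv:1604.00268, 2016.
\bibitem{WAL} J.-J. Weng, F. Alajaji and T. Linder, ``An information
bottleneck problem with R\'enyi's entropy,'' arXiv:2101.12564, 2021.
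\bibitem{WJ} H. Wu and H. Joudeh, ``Exponential error bounds for
information bottleneck source coding problems,'' arXiv:2510.08364, 2025.
\bibitem{vEH} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and
Kullback-Leibler divergence,'' \textit{IEEE Trans. Inf. Theory}, vol. 60,
pp. 3797--3820, 2014.
\bibitem{Ca} L. L. Campbell, ``A coding theorem and R\'enyi's entropy,''
\textit{Information and Control}, vol. 8, pp. 423--429, 1965.
\bibitem{Cs} I. Csisz\'ar, ``Generalized cutoff rates and R\'enyi's
information measures,'' \textit{IEEE Trans. Inf. Theory}, vol. 41,
pp. 26--34, 1995.
\bibitem{HAL} S. Hill, F. Alajaji and T. Linder, ``Communication
complexity of exact sampling under R\'enyi information,'' preprint, 2025.
\bibitem{BL} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly
optimal spectral gap,'' \textit{Combinatorica}, vol. 26, pp. 495--519,
2006.
\bibitem{KT} J. Kleinberg and \'E. Tardos, ``Approximation algorithms for
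classification problems with pairwise relationships: metric labeling and
Markov random fields,'' \textit{J. ACM}, vol. 49, pp. 616--639, 2002.
\bibitem{LP} G. Last and M. Penrose, \textit{Lectures on the Poisson
Process}. Cambridge Univ. Press, 2017.
\bibitem{GA} B. C. Geiger and R. A. Amjad, ``Hard clusters maximize
mutual information,'' arXiv:1608.04872, 2016.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \textit{Information Theory:
Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ.
Press, 2011.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of
measure arguments,'' \textit{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{Yu} L. Yu, ``Strong Brascamp-Lieb inequalities,''
arXiv:2102.06935, 2021.
\end{thebibliography}

\end{document}
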